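# When is it Better to Convert than to Compare?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise comparisons can be elicited directly, or obtained by eliciting scores and converting them. The two routes have been judged by their per-sample error rates. We ask how far their estimation errors can differ when those rates are exactly equal. For Gaussian noise, a large number of workers, and any comparison graph with $m$ edges, we show that the direct minimax risk divided by the converted minimax risk lies between order $m^{-1/2}$ and order $m^{1/3}$. Both extremes occur. In particular, dependent comparisons can be polynomially more useful than independent ones of the same accuracy. On graphs of bounded degree the two risks agree up to constants, and on trees conversion is never worse. These results follow from topology-aware bounds on the Fisher information of converted data, which hold on every graph.

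## 1 Introduction

Shah et al. [1] studied whether human evaluators should be asked to score items or to compare them. In their experiments, each subject's scores were converted into comparisons between consecutive questions. The converted comparisons were wrong more often than comparisons elicited directly. Their theory then bounded the minimax risk for scores and for independent comparisons, and related the latter to the Laplacian of the comparison graph.

Converted comparisons are a third kind of data, and that theory does not cover them. A subject's score for an item is reused in every comparison involving the item, so the outcomes are dependent. This raises a basic question: *if converted and direct comparisons are wrong equally often, are they equally useful?*

One might expect dependence to be harmful, since an error in one score contaminates many comparisons. On dense graphs it is. However, reuse also has a benefit. Comparing an item with $k$ others locates its realized score to within about $k^{-1/2}$. A comparison between two items located in this way is usually predictable, but when it is close, it is a very precise measurement. We show that it is worth about $\sqrt k$ independent comparisons.

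We determine how large each effect can be. With $m$ comparisons per worker, conversion can lose a factor of order $m^{1/2}$ or gain a factor of order $m^{1/3}$, and no more. We also give sharp upper and lower bounds on the converted risk in terms of $m$ and the average effective resistance of the graph. It follows that per-sample error is a reliable guide, up to constants, when each item enters boundedly many comparisons. Otherwise it can mislead in either direction.

## 2 Direct and Converted Measurements at Equal Per-sample Noise

There are $d\ge2$ items, whose quality vector lies in
$$\mathcal W=\{w\in\mathbb R^d:\ \mathbf 1^Tw=0,\ \|w\|_\infty\le B\},\qquad B>0 .$$
The pairs to be compared form a connected simple graph $G=([d],E)$ with $m$ edges and maximum degree $\Delta$. Let $x_{ij}$ be the vector with $+1$ in position $i$, $-1$ in position $j$, and zeros elsewhere. Orient the edges arbitrarily and write $x_e=x_{ij}$ for $e=(i,j)$.

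Each of $N$ independent workers receives the same task. A worker who is asked for scores reports
$$z=w+\sigma\epsilon,\qquad \epsilon\sim \mathcal N(0,I_d). \tag{Cardinal}$$
Conversion retains only
$$y_e=\operatorname{sign}(x_e^Tz),\qquad e\in E. \tag{Converted}$$
A worker who is asked directly for comparisons reports
$$y_e=\operatorname{sign}(x_e^Tw+\sqrt2\,\sigma\epsilon_e),\qquad e\in E, \tag{Thurstone}$$
where the $\epsilon_e$ are independent standard Gaussians. The noise level $\sigma$ is known. For every $w$ and $e$, the outcome $y_e$ has the same law in the last two models, so their per-sample error rates coincide.

We work in the regime of many workers, and measure each model by its normalized minimax risk
$$r=\lim_{N\to\infty}\frac{N}{d\sigma^2}\,\inf_{\hat w}\sup_{w\in\mathcal W}\mathbb E\|\hat w-w\|^2 .$$
Denote the three values by $r_{\rm card}$, $r_{\rm conv}$ and $r_{\rm dir}$. The first is that of a normal location model and equals $1-1/d$. The other two limits exist by Lemma 3 in the appendix.

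Throughout, $c$, $C$ and the constants implicit in $\asymp$ are positive and depend only on an upper bound for $B/\sigma$. They never depend on the graph.

**Theorem 1.**

*(a) For every graph,*
$$c\,\max\{m^{-1/2},\Delta^{-1}\}\ \le\ \frac{r_{\rm dir}}{r_{\rm conv}}\ \le\ C\,\min\{m^{1/3},\Delta\}.$$

*(b) The ratio is of order $m^{-1/2}$ on complete graphs. For every $m$, there is a tree with $m$ edges on which it is of order $m^{1/3}$.*

*(c) On every tree, $r_{\rm conv}\le r_{\rm dir}$. On every graph, in the limit $B/\sigma\to0$,*
$$r_{\rm conv}\le \tfrac13\,r_{\rm dir}+\tfrac\pi3\,r_{\rm card}.$$

The actual risk is proportional to $\sigma^2r$. On the trees in (b), therefore, the variance of the scores can be inflated by a factor $cm^{1/3}$ and conversion will still win. For large $m$, each converted comparison is then wrong almost half the time.

## 3 General Bounds and the Role of Topology

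From here on we rescale so that $\sigma=1$. Let $X$ be the matrix with rows $x_e^T$, and let $L=X^TX$ be the Laplacian. Write $\dagger$ for the pseudoinverse, and define
$$R_{st}=x_{st}^TL^\dagger x_{st},\qquad \rho=\frac{\operatorname{tr}L^\dagger}{d}=\frac1{2d^2}\sum_{s,t}R_{st}.$$
Thus $R_{st}$ is the effective resistance between $s$ and $t$, and $\rho$ is half its average. Let $J(w)$ be the Fisher information matrix of one worker's converted data. Standard arguments, given in the appendix, yield
$$r_{\rm dir}\asymp\rho,\qquad r_{\rm conv}=\frac1d\max_{w\in\mathcal W}\operatorname{tr}J(w)^\dagger. \tag{1}$$

One definition is needed. A set of edges $H$ is **$k$-anchored** if:

- every item lies on at most two edges of $H$; and
- each endpoint $i$ of an edge of $H$ has a set $S_i$ of $k$ neighbors, its *anchors*, where these sets are pairwise disjoint and contain no endpoint of an edge of $H$.

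Let $L_H$ be the Laplacian with weight $\sqrt k$ on $H$ and weight $1$ on all other edges. The empty set is allowed, and gives $L_H=L$.

**Theorem 2.A (Upper bound).** *For every $w\in\mathcal W$ and every $k$-anchored set $H$,*
$$J(w)^\dagger\preceq C\,(I+L_H^\dagger).$$
*In particular, $r_{\rm conv}\le C(1+\rho)$ on every graph.*

**Theorem 2.B (A random Laplacian).** *Let $L_z=\sum_{e}x_ex_e^T/(x_e^Tz)^2$, where $z\sim\mathcal N(w,I)$. For every $w$,*
$$J(w)\preceq4\,\mathbb E\big[L_z(I+L_z)^{-1}\big].$$

**Theorem 2.C (Lower bound).** *For every graph and all items $s\ne t$,*
$$J(0)\preceq360\,\Delta L\qquad\text{and}\qquad x_{st}^TJ(0)^\dagger x_{st}\ge c\,\frac{R_{st}^{3/2}}{\sqrt m}.$$
*Consequently,*
$$r_{\rm conv}\ge c\Big(1+\frac\rho\Delta+\frac{\rho^{3/2}}{\sqrt m}\Big).$$
*The constants in this theorem are universal.*

**Proof sketch. Upper bound:** Given a flow on $G$, we construct a statistic of $y$ whose variance is controlled by the energy and divergence of the flow. The noise in a score has to cancel wherever the flow passes through the item. For $w\ne0$ we achieve this with weights that depend on the unobserved scores, and we then estimate those scores from the comparisons. A fixed-point argument spreads the work so that no item influences too many estimates.

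**Lower bound:** The data reveal which cell of the hyperplane arrangement $\{x_e^Tz=0\}$ contains $z$. Motion tangent to the walls of the cells is therefore invisible. The vector field $(I+L_z)^{-1}v$ is tangent to every wall, and subtracting it from a shift $v$ gives Theorem 2.B. The conductances of $L_z$ have infinite mean. To prove Theorem 2.C we flatten a test potential across nearly tied pairs, and bound the cost of doing so. Full proofs are in the appendix. ∎

The role of topology for *independent* comparisons was developed in [1, 2]. Later work obtained bounds through effective resistances [3, 4] and further guarantees on general graphs [5, 6]. Models in which one latent vector drives several comparisons are classical. They descend from Thurstone [7], and Cattelan [8] surveys their identification and fitting.

The closest risk bounds for dependent data are those of Hajek, Oh and Xu [9] and Khetan and Oh [10], in the Plackett–Luce model. There a worker reports a full ranking of a subset, or a partial order of a predetermined shape. Khetan and Oh leave outcome-dependent shapes to future work, and conversion along a graph produces partial orders of that kind. We know of no earlier bounds for such data on general graphs, nor of an earlier polynomial gain over independent comparisons.

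Several ingredients are borrowed. The constant $\pi/3$ in Theorem 1 comes from the calculation behind the Gaussian efficiency of the Wilcoxon test [11]. The matrix $L_z$ is the Hessian of the logarithmic barrier of a cell, and our derivative estimate for it is a form of strong self-concordance [12]. We also use the second-moment identity for Gaussian divergences [13], Neyman's orthogonalization [14], and Loynes' formula for the workload of a queue [15].

We now apply the bounds to four topologies.

1. **Path.** Comparing each question with the next gives $\rho=(d^2-1)/(6d)$, and both ordinal risks are of order $d$. As $B\to0$ we have $r_{\rm dir}\to\pi\rho$, so Theorem 1(c) gives $r_{\rm dir}/r_{\rm conv}\ge3\rho/(1+\rho)$. On a long questionnaire at low signal-to-noise ratio, conversion is better by a factor of at least $3-o(1)$.

2. **Complete graph.** Here $\rho=(d-1)/d^2$. Hence $r_{\rm dir}\asymp1/d$, while $r_{\rm conv}\asymp1$.

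3. **Dumbbell.** Join two cliques of size $d/2\ge2$ by one edge $e$, and let $a^Tw$ be the difference between their mean qualities. The optimal asymptotic variance for this contrast is of order $1/d$ from scores and of order $1$ from direct comparisons. From converted comparisons it is
$$a^TJ(w)^\dagger a\asymp d^{-1/2}.$$
The upper bound is Theorem 2.A with $H=\{e\}$ and $k=d/2-1$. For the lower bound, let $v$ be the indicator of one clique, so that $|a^Tv|=1$. Theorem 2.B gives $v^TJv\le4\,\mathbb E\min\{d,(x_e^Tz)^{-2}\}\le C\sqrt d$.

4. **Caterpillar.** Take a path on $\ell\le d/2$ items, and attach the other items to it as leaves, as evenly as possible. Then $m=d-1$ and $\rho\asymp\ell$. The path is $k$-anchored with $k=\lfloor d/\ell\rfloor-1\ge d/(3\ell)$, and every effective resistance of $L_H$ is at most $2+\ell/\sqrt k$. Theorems 2.A and 2.C give
$$r_{\rm dir}\asymp\ell,\qquad r_{\rm conv}\asymp1+\ell^{3/2}/\sqrt d .$$

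Compare the caterpillar with two bounded-degree expanders of comparable size joined by a path of length $\ell$. This graph also has $m\asymp d$ and $\rho\asymp\ell$, but Theorem 1(a) gives $r_{\rm conv}\asymp\ell$. So both ends of
$$c\,(1+\rho^{3/2}/\sqrt m)\ \le\ r_{\rm conv}\ \le\ C\,(1+\rho)$$
are attained for every order of $\rho$ between $1$ and $m$. The Laplacian trace determines the order of the direct risk, but not that of the converted risk.

## 4 Conclusion

Two sets of comparisons on the same graph, with identical error rates, can have polynomially different minimax risks. We have found the exact range of this discrepancy. When items are reused many times, a pilot study should therefore examine the dependence among a worker's answers as well as their accuracy.

Our results let the number of workers grow on a fixed graph, and do not say how many workers are needed before the gain appears. We have not optimized the dependence on $B/\sigma$. In terms of degree alone, the largest gain lies between order $\sqrt\Delta$ and order $\Delta$. Closing that gap, and finding the order of $r_{\rm conv}$ for each individual graph, remain open.

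## References

[1] N. B. Shah, S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran, M. Wainwright. When is it better to compare than to score? arXiv:1406.6618, 2014.

[2] N. B. Shah, S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran, M. Wainwright. Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. *JMLR*, 2016.

[3] J. Hendrickx, A. Olshevsky, V. Saligrama. Graph resistance and learning from pairwise comparisons. *ICML*, 2019.

[4] Y. Chen. Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821, 2023.

[5] R. Han, Y. Luo, Y. Xu. Bradley–Terry model under general comparison graphs. arXiv:2610.06237, 2026.

[6] Y. Yang, C. Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030, 2026.

[7] L. L. Thurstone. A law of comparative judgment. *Psychological Review*, 1927.

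[8] M. Cattelan. Models for paired comparison data: a review with emphasis on dependent data. *Statistical Science*, 2012.

[9] B. Hajek, S. Oh, J. Xu. Minimax-optimal inference from partial rankings. *NIPS*, 2014.

[10] A. Khetan, S. Oh. Data-driven rank breaking for efficient rank aggregation. *JMLR*, 2016.

[11] J. L. Hodges, E. L. Lehmann. The efficiency of some nonparametric competitors of the $t$-test. *Ann. Math. Statist.*, 1956.

[12] A. Laddha, Y. T. Lee, S. Vempala. Strong self-concordance and sampling. *STOC*, 2020.

[13] D. Nualart. *The Malliavin Calculus and Related Topics.* Springer, 2006.

[14] J. Neyman. Optimal asymptotic tests of composite statistical hypotheses. In *Probability and Statistics*, Wiley, 1959.

[15] R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.*, 1962.

[16] A. W. van der Vaart. *Asymptotic Statistics.* Cambridge, 1998.

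[17] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford, 2013.

[18] R. Lyons, Y. Peres. *Probability on Trees and Networks.* Cambridge, 2016.

---

Appendix A collects the standard facts that we use. Appendix B contains the proofs.

## A Review of Standard Results

### A.1 Local asymptotic minimaxity

Consider i.i.d. samples from a model that is differentiable in quadratic mean at an interior point $w$, with nonsingular Fisher information $J$. By [16, Theorem 8.11], every sequence of estimators satisfies
$$\liminf_{N\to\infty}\ \sup_{w'}\ N\,\mathbb E_{w'}\|\hat w-w'\|^2\ge\operatorname{tr}J^{-1},$$
where $w'$ ranges over any fixed neighborhood of $w$.

### A.2 Variance inequalities

Let $z\sim\mathcal N(w,I)$ and let $T$ be a bounded function of $z$. Then $\nabla_w\mathbb ET=\operatorname{Cov}(T,z)$. In particular, $J(w)=\operatorname{Cov}(\mathbb E[z\mid y])\preceq I$. Bessel's inequality gives
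$$\|\operatorname{Cov}(T,z)\|^2\le\operatorname{Var}T. \tag{2}$$
If $T$ is a function of the converted data $y$ and $a=\operatorname{Cov}(T,z)$, then shift invariance and the Cramér–Rao inequality give
$$\mathbf 1^Ta=0,\qquad a^TJ(w)^\dagger a\le\operatorname{Var}T. \tag{3}$$
The Efron–Stein inequality [17, Theorem 3.1] states that $\operatorname{Var}T\le\frac12\sum_l\mathbb E(T-T^{(l)})^2$, where $T^{(l)}$ is obtained by resampling $z_l$ independently.

### A.3 Electrical networks

For a Laplacian $M$ on $G$ with positive edge weights $c_e$, and $a\perp\mathbf 1$, Thomson's principle [18, Chapter 2] states that
$$a^TM^\dagger a=\min\Big\{\sum_ef_e^2/c_e:\ X^Tf=a\Big\}. \tag{4}$$
For any positive semidefinite $M$ whose kernel is spanned by $\mathbf 1$, any $a\perp\mathbf 1$ and any nonconstant $v$,
$$a^TM^\dagger a\ge\frac{(a^Tv)^2}{v^TMv},\qquad \frac{\operatorname{tr}M^\dagger}d=\frac1{2d^2}\sum_{s,t}x_{st}^TM^\dagger x_{st}. \tag{5}$$

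## B Proofs

Let $\phi,\Phi$ be the standard Gaussian density and distribution function, and let $\phi_i,\Phi_i$ be those of $z_i$. Put
$$Y_{ij}=\mathbf 1\{z_j<z_i\},\qquad \tau_{ij}=\frac{Y_{ij}}{\int\phi_i\phi_j},\qquad \iota(t)=\frac{\phi(t/\sqrt2)^2}{2\,\Phi(t/\sqrt2)\,\Phi(-t/\sqrt2)}.$$
Direct calculation gives
$$\operatorname{Cov}(\tau_{ij},z)=x_{ij},\qquad \operatorname{Var}\tau_{ij}=1/\iota(w_i-w_j). \tag{6}$$
The Fisher information in the Thurstone model is $J_{\rm dir}(w)=\sum_e\iota(x_e^Tw)\,x_ex_e^T$.

We use two lemmas, whose proofs come last.

**Lemma 3.** *In each of the two ordinal models, the kernel of the Fisher information matrix is spanned by $\mathbf 1$. The limit defining $r$ exists, and $d\cdot r$ is the maximum over $\mathcal W$ of the trace of the pseudoinverse of that matrix.*

Since $\iota$ is continuous and positive, Lemma 3 proves (1). Since $\iota(0)=1/\pi$, it also shows that $r_{\rm dir}\to\pi\rho$ as $B\to0$.

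**Lemma 4.** *For every $w\in\mathcal W$ and $f\in\mathbb R^E$, there is a function $T$ of the converted data such that, under $w$,*
$$\operatorname{Cov}(T,z)=X^Tf,\qquad \operatorname{Var}T\le C\big(\|f\|^2+\|X^Tf\|^2\big).$$

### Proof of Theorem 1

(a) By (1) and Theorem 2.C, the ratio is at most
$$C\min\{\Delta,\ \rho,\ \sqrt{m/\rho}\}\le C\min\{\Delta,m^{1/3}\}.$$
By Theorem 2.A, it is at least $c\min\{1,\rho\}$. Since $\operatorname{tr}L=2m$, Cauchy–Schwarz gives $\rho\ge(d-1)^2/(2md)\ge d/(8m)$. Finally, $d/m\ge\max\{\Delta^{-1},m^{-1/2}\}$.

(b) Use Example 2, and Example 4 with $\ell=\lfloor d^{1/3}\rfloor$.

(c) On a tree, let $T$ be the sum of $\tau_{ij}$ along the directed path from $s$ to $t$. By (6), $\operatorname{Cov}(T,z)=x_{st}$. Nonconsecutive terms are independent. Consecutive terms $\tau_{ij},\tau_{jl}$ are independent given $z_j$, and their conditional means are respectively decreasing and increasing in $z_j$. Their covariance is therefore nonpositive. By (3),
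$$x_{st}^TJ^\dagger x_{st}\le\sum_{e\in\text{path}}\frac1{\iota(x_e^Tw)}=x_{st}^TJ_{\rm dir}^\dagger x_{st}.$$
Averaging with (5) and maximizing over $w$ proves the first claim.

At $w=0$, on any graph, $\operatorname{Cov}(y_e,z)=x_e/\sqrt\pi$. The six orderings of any three scores are equally likely, which gives $\operatorname{Cov}(y)=(I+XX^T)/3$. For $a\perp\mathbf 1$, the statistic $T=\sqrt\pi\,y^TXL^\dagger a$ thus satisfies
$$\operatorname{Cov}(T,z)=a,\qquad \operatorname{Var}T=\tfrac\pi3\,(a^TL^\dagger a+\|a\|^2).$$
Hence $\operatorname{tr}J(0)^\dagger/d\le\frac\pi3(\rho+1-1/d)$. Continuity in $w$ proves the second claim. ∎

### Proof of Theorem 2.A

Fix $a\perp\mathbf 1$, and let $f$ attain the minimum in (4) for $L_H$. By (3), it suffices to find a function of $y$ whose covariance with $z$ is $a$ and whose variance is at most $C(\|a\|^2+a^TL_H^\dagger a)$. If $H$ is empty, or $k$ is below any fixed constant, Lemma 4 provides one. So assume that $k$ is large.

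**Locating the scores.** For each endpoint $i$ of an edge of $H$, set
$$U_i=\frac1k\sum_{l\in S_i}Y_{il},\qquad F_i=\frac1k\sum_{l\in S_i}\Phi_l,\qquad \hat z_i=F_i^{-1}(U_i)\in[-\infty,\infty].$$
Let $\chi_i=\mathbf 1\{|\hat z_i|\le1\}$ and $\delta_i=U_i-F_i(z_i)$. Then $\mathbb E[\delta_i^2\mid z_i]\le1/k$. Since $F_i'\ge c$ on $[-2,2]$,
$$\chi_i\min\{|\hat z_i-z_i|,1\}\le C|\delta_i|.$$

**A statistic for one edge.** For $e=(i,j)\in H$, define
$$t_e=\chi_i\chi_j\big(Y_{ij}-\mathbf 1\{\hat z_j<\hat z_i\}\big).$$
If $t_e\ne0$, then $|z_i-z_j|\le|\hat z_i-z_i|+|\hat z_j-z_j|$. So for one of the endpoints, say $i$, we have $\min\{|z_i-z_j|/2,1\}\le C|\delta_i|$. The variable $z_j$ has a bounded density and is independent of $(z_i,\delta_i)$. This event therefore has probability at most $C\,\mathbb E|\delta_i|$, and
$$\operatorname{Var}t_e\le Ck^{-1/2}.$$

The vector $\operatorname{Cov}(t_e,z)$ sums to zero and is supported on $\{i,j\}\cup S_i\cup S_j$. It can therefore be written as
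$$\operatorname{Cov}(t_e,z)=\gamma_ex_e+X^Tb^{e},\qquad \gamma_e=\operatorname{Cov}\Big(t_e,\ z_i+\sum_{l\in S_i}z_l\Big).$$
Here $b^e$ is supported on the edges joining $i$ and $j$ to their anchors $l$, and has entries $\pm\operatorname{Cov}(t_e,z_l)$. By (2), $\|b^e\|^2\le Ck^{-1/2}$.

The number $\gamma_e$ is the derivative of $\mathbb Et_e$ under a common shift of the scores in $\{i\}\cup S_i$. Such a shift changes neither $\hat z_i$ nor $\hat z_j$, and affects $t_e$ only through $Y_{ij}$. Hence
$$\gamma_e=\int\phi_i(\xi)\phi_j(\xi)\,\mathbb E[\chi_i\mid z_i=\xi]\,\mathbb E[\chi_j\mid z_j=\xi]\,d\xi .$$
For $|\xi|\le1/2$, Chebyshev's inequality shows that both conditional expectations are at least $1-C/k$. Thus $\gamma_e\ge c$.

**Combining the edges.** Let $T_1=\sum_{e\in H}f_et_e/\gamma_e$, and let $f_H$ be the restriction of $f$ to $H$. Each $t_e$ is independent of all but at most two of the others, and each edge lies in the support of at most two vectors $b^e$. Therefore $\operatorname{Cov}(T_1,z)=X^T(f_H+b)$ for a vector $b$ with
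$$\operatorname{Var}T_1+\|b\|^2\le Ck^{-1/2}\|f_H\|^2\le C\,a^TL_H^\dagger a.$$
Put $f'=f-f_H-b$. Then $\|f'\|^2\le C\,a^TL_H^\dagger a$. By (2), $\|X^Tf'\|\le\|a\|+(\operatorname{Var}T_1)^{1/2}$. Adding to $T_1$ the statistic that Lemma 4 provides for $f'$ completes the proof. ∎

### Proof of Theorem 2.B

We work on $\Omega=\{z:x_e^Tz\ne0\text{ for all }e\}$. Let $A=A(z)$ have rows $x_e^T/(x_e^Tz)$, so that $L_z=A^TA$. For a smooth vector field $h$ on $\Omega$, write $\partial_h$ for differentiation along $h$, and put
$$\delta h=h^T(z-w)-\operatorname{div}h.$$
Call $h$ *admissible* if $h$, $Ah$ and $\operatorname{div}h$ are bounded.

**Integration by parts.** Let $h$ be admissible. Let $g$ be smooth on $\Omega$, with $g$ and $\partial_hg$ of at most linear growth. We claim that
$$\mathbb E[g\,\delta h]=\mathbb E[\partial_hg]. \tag{7}$$
Take a smooth function $\zeta$ that vanishes near $0$ and equals $1$ outside $[-1,1]$. Multiply $h$ by $\prod_e\zeta(x_e^Tz/\varepsilon)$ and by a smooth cutoff at radius $1/\varepsilon$. Ordinary Gaussian integration by parts applies to the resulting field. Since $|x_e^Th|$ is bounded by a multiple of $|x_e^Tz|$, the derivatives of the cutoffs along $h$ are bounded uniformly in $\varepsilon$. They tend to zero pointwise on $\Omega$. Dominated convergence proves (7).

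**The vector field.** Fix $v\in\mathbb R^d$, and define
$$K=(I+A^TA)^{-1},\qquad u=Kv,\qquad D=\operatorname{diag}(Au),\qquad P=AKA^T.$$
Then $0\preceq P\preceq I$, $\|KA^T\|_{\rm op}\le1$, and $\|u\|^2+\|Au\|^2\le\|v\|^2$.

We have $\partial_hA=-\operatorname{diag}(Ah)A$, so the Jacobian of $u$ is $u'=2KA^TDA$. Thus $\operatorname{div}u=2\operatorname{tr}(PD)$ is bounded, and $u$ is admissible. Moreover,
$$\operatorname{tr}(u'u')=4\operatorname{tr}(PDPD)\le4\|Au\|^2. \tag{8}$$

The field $u'u$ is also admissible. Indeed, $u'u=2KA^TDAu$ and $Au'u=2PDAu$ are bounded. So are
$$\partial_uP=2PDP-DP-PD\qquad\text{and}\qquad\partial_u(Au)=(2P-I)DAu.$$
Hence $\operatorname{div}(u'u)=\partial_u\operatorname{div}u+\operatorname{tr}(u'u')$ is bounded.

**The information bound.** Put $S=v^T(z-w)$. Functions of $y$ are locally constant on $\Omega$, so (7) gives $\mathbb E[\delta u\mid y]=0$. It also gives $\mathbb E[S\,\delta u]=\mathbb E[v^Tu]$. Differentiation shows that
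$$\partial_u(\delta u)=\|u\|^2+\operatorname{tr}(u'u')+\delta(u'u).$$
Two more applications of (7) now yield $\mathbb E(\delta u)^2=\mathbb E[\|u\|^2+\operatorname{tr}(u'u')]$. Therefore
$$v^TJv=\mathbb E\big(\mathbb E[S-\delta u\mid y]\big)^2\le\mathbb E(S-\delta u)^2=\mathbb E\big[\|v-u\|^2+\operatorname{tr}(u'u')\big].$$
The vector $Kv$ minimizes $\|v-u\|^2+\|Au\|^2$ over $u$, and the minimum is $v^TL_z(I+L_z)^{-1}v$. With (8), this proves the theorem in the equivalent form
$$v^TJv\le4\,\mathbb E\min_{u\in\mathbb R^d}\Big\{\|v-u\|^2+\sum_e\frac{(x_e^Tu)^2}{(x_e^Tz)^2}\Big\}. \tag{9}$$
∎

### Proof of Theorem 2.C

Take $w=0$. Regard the variables $\Phi(z_i)$ as independent uniform points on the circle $\mathbb R/\mathbb Z$. For $e=(i,j)$, let $V_e$ be twice the circular distance between $\Phi(z_i)$ and $\Phi(z_j)$. Then $V_e$ is uniform on $[0,1]$, and $V_e\le|x_e^Tz|$. The variables $V_e$ along any forest are independent, as one sees by removing leaves. In particular, they are pairwise independent.

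Given $q\in(0,1)$, call $e$ *open* if $V_e\le q$. For any random vector $u$ that is constant along open edges, (9) gives
$$v^TJ(0)v\le4\,\mathbb E\Big[\|v-u\|^2+\sum_e(x_e^Tu)^2\,\frac{\mathbf 1\{V_e>q\}}{V_e^2}\Big]. \tag{10}$$
Note that $\mathbb E[\mathbf 1\{V_e>q\}V_e^{-2}]\le1/q$. In both parts below we write $h_e=|x_e^Tv|$.

**The degree bound.** Fix $v$ and take $q=1/(2\Delta)$. Let $u_i$ be the minimum of $v$ over the open component containing $i$. For a simple path $\gamma$, write $h(\gamma)=\sum_{e\in\gamma}h_e$. Then $(v_i-u_i)^2$ is at most the sum of $h(\gamma)^2$ over open simple paths from $i$. Its expectation is at most
$$\Gamma_i=\sum_{\gamma\text{ from }i}q^{|\gamma|}h(\gamma)^2.$$
An edge belongs to at most $2\ell\Delta^{\ell-1}$ directed simple paths of length $\ell$. By Cauchy–Schwarz,
$$\sum_i\Gamma_i\le\sum_{\ell\ge1}2\ell^2q^\ell\Delta^{\ell-1}\,v^TLv=24q\,v^TLv.$$

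An edge $e=(i,j)$ contributes to (10) only when $i$ and $j$ lie in different open components. In that case every open path from $i$ avoids $j$, and so forms a forest together with $e$. The same holds with $i$ and $j$ exchanged. By independence along forests, the expected contribution of $e$ is at most $3(h_e^2+\Gamma_i+\Gamma_j)/q$. Summing gives
$$v^TJ(0)v\le4\Big(24q+\frac3q(1+24q\Delta)\Big)v^TLv\le360\,\Delta\,v^TLv .$$

**The resistance bound.** Write $R=R_{st}$, and note that $R\le m$. We use $|\cdot|$ for the Lebesgue measure of a subset of the line.

*Step 1: choosing the potential.* Let $p$ solve $Lp=x_{st}$ with $p_t=0$. By the maximum principle, $0\le p_i\le p_s=R$. An edge *crosses* a level $\xi$ if $\xi$ lies between the values of $p$ at its endpoints. Conservation of current shows that, for almost every $\xi\in(0,R)$, the edges crossing $\xi$ satisfy $\sum|x_e^Tp|=1$. Also, $\sum_e(x_e^Tp)^2=R$.

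The integral over $\xi$ of the number of crossing edges is $\sum_e|x_e^Tp|\le\sqrt{mR}$. Put $M=2\sqrt{m/R}\ge2$. The set $\Lambda\subseteq[0,R]$ of levels crossed by at most $M$ edges then has measure at least $R/2$.

Define $v_i=|\Lambda\cap[0,p_i]|$. For $e=(i,j)$, let $I_e$ be the interval between $v_i$ and $v_j$. Its length is $h_e\le|x_e^Tp|\le1$. We have
$$v_s-v_t\ge R/2,\qquad \sum_eh_e^2\le R.$$
Almost every point of $[0,v_s]$ corresponds to a level in $\Lambda$. Hence, for almost every real $\xi$,
$$\#\{e:\xi\in I_e\}\le M,\qquad \sum_{e:\,\xi\in I_e}h_e\le1. \tag{11}$$

*Step 2: flattening it across open edges.* Take $q=\exp(-32)/M$, and let $O$ be the union of the intervals $I_e$ over open edges. Define
$$\psi(\xi)=\inf_{\xi'\le\xi}\big\{\xi'+2\,|[\xi',\xi]\setminus O|\big\}.$$
For $\xi_1\le\xi_2$, comparison of the candidates in the two infima gives
$$0\le\psi(\xi_2)-\psi(\xi_1)\le2\,|[\xi_1,\xi_2]\setminus O|.$$
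So $u_i=\psi(v_i)$ is constant along open edges, and $|x_e^Tu|\le2h_e$ on every edge.

*Step 3: bounding the displacement.* Fix $\xi$, and put $Z_\ell=|O\cap[\xi-\ell,\xi]|$. Then
$$\xi-\psi(\xi)=\max_{\ell\ge0}\,(2Z_\ell-\ell).$$
If this is positive, a maximizing $\ell$ satisfies $\xi-\psi(\xi)\le\ell$ and $Z_\ell\ge\ell/2$. Rounding $\ell$ up to a power of two gives
$$\mathbb E(\xi-\psi(\xi))^2\le\sum_{\ell\in2^{\mathbb Z}}\ell^2\,\mathbb P(Z_\ell\ge\ell/4). \tag{12}$$

Fix $\ell$ and let $\lambda_e=|I_e\cap[\xi-\ell,\xi]|\le1$. Integrating (11) gives
$$\sum_e\lambda_e\le M\ell,\qquad \sum_e\lambda_e^2\le\sum_e\lambda_eh_e\le\ell.$$
Now $Z_\ell\le\sum_e\lambda_e\mathbf 1\{e\text{ open}\}$. This sum has mean at most $\ell/8$ and, by pairwise independence, variance at most $q\ell$. Chebyshev's inequality gives $\mathbb P(Z_\ell\ge\ell/4)\le64q/\ell$. The terms of (12) with $\ell\le8$ therefore total at most $Cq$.

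For $\ell\ge16$, put $\mu=\log(1/q)\ge32$. The interval of an edge is covered by the intervals along any path joining its endpoints. Thus $O$ is already covered by the intervals of a spanning forest $F^*$ of the open subgraph. It follows that
$$\exp(\mu Z_\ell)\le\prod_{e\in F^*}\exp(\mu\lambda_e)\le\sum_{\text{forests }F}\mathbf 1\{F\text{ open}\}\prod_{e\in F}\big(\exp(\mu\lambda_e)-1\big).$$
Each forest $F$ is open with probability $q^{\#F}$. Also, $\exp(\mu\lambda)-1\le\mu\lambda+\lambda^2/q$ for $\lambda\in[0,1]$. Hence
$$\mathbb E\exp(\mu Z_\ell)\le\prod_e\big(1+q\mu\lambda_e+\lambda_e^2\big)\le\exp(\mu\ell/8+\ell).$$
Markov's inequality gives $\mathbb P(Z_\ell\ge\ell/4)\le\exp(\ell-\mu\ell/8)\le q\exp(-\ell)$. The whole sum in (12) is therefore at most $Cq$.

*Step 4: conclusion.* Using (10) and $d\le2m$,
$$v^TJ(0)v\le C\,(dq+R/q)\le C\sqrt{mR}.$$
Since $x_{st}^Tv\ge R/2$, the first part of (5) gives $x_{st}^TJ(0)^\dagger x_{st}\ge cR^{3/2}/\sqrt m$.

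**The risk bound.** Averaging over $s,t$ and applying Jensen's inequality gives $r_{\rm conv}\ge c\rho^{3/2}/\sqrt m$. The degree bound gives $r_{\rm conv}\ge\rho/(360\Delta)$. Finally, $J\preceq I$ gives $r_{\rm conv}\ge1/2$. ∎

### Proof of Lemma 3

In either model the possible outcomes form a fixed finite set, with smooth positive probabilities $p_y(w)$. Write $J$ for the Fisher information of the model under consideration.

The edge marginals are $\Phi(x_e^Tw/\sqrt2)$. Inverting them and applying $L^\dagger X^T$ defines a smooth map $\tilde w$ into $\mathbf 1^\perp$, on a neighborhood of the model, with $\tilde w(p(w))=w$. The derivative of $p$ is therefore injective on $\mathbf 1^\perp$. Together with shift invariance, this proves the claim about the kernel. The lower bound on the risk follows from A.1 at relative interior points of $\mathcal W$, and from continuity.

For the upper bound, use the one-step map
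$$\Psi(p)=\tilde w(p)+J(\tilde w(p))^\dagger\sum_yp_y\,(\nabla\log p_y)(\tilde w(p)).$$
Extend it from a neighborhood of the compact set $p(\mathcal W)$ to a smooth function with compact support. We have $\Psi(p(w))=w$. By the information identity, its derivative at $p(w)$ sends $\dot p$ to $J(w)^\dagger\sum_y\dot p_y\nabla\log p_y(w)$.

The empirical distribution $\hat p$ satisfies $\mathbb E\|\hat p-p(w)\|^4=O(N^{-2})$. Taylor's theorem now gives, uniformly on $\mathcal W$ for the fixed graph,
$$\mathbb E\|\Psi(\hat p)-w\|^2=\operatorname{tr}J(w)^\dagger/N+O(N^{-3/2}).$$
∎

### Proof of Lemma 4

**Step 1: weights.** There are numbers $\theta_i\in(0,1]$ such that
$$\theta_i+\sum_{j\sim i}\min\{\theta_i,\theta_j\}=1\qquad\text{for all }i.$$
Indeed, given $\theta\in[0,1]^d$, the equation $t+\sum_{j\sim i}\min\{t,\theta_j\}=1$ has a unique solution $t\in(0,1]$, which is continuous in $\theta$. Brouwer's theorem supplies a fixed point.

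For adjacent items put $P_{ij}=P_{ji}=\min\{\theta_i,\theta_j\}$. Then $\sum_jP_{ij}=1-\theta_i$ and $\sum_jP_{ij}^2\le\theta_i$.

Reorient each edge as $i\to j$ with $\theta_i\le\theta_j$, changing the signs in $f$ accordingly. If $i\to j$, then $P_{ij}=\theta_i$, so $i$ has at most $1/\theta_i$ outgoing edges. With $s_i^2=\sum_{j:\,i\to j}f_{ij}^2$, we obtain
$$\sum_is_i^2=\|f\|^2,\qquad\sum_{j:\,i\to j}|f_{ij}|\le s_i/\sqrt{\theta_i}. \tag{13}$$

A constant $\theta_0\le1/2$ will be chosen in Step 5. Call an item $i$, and its outgoing edges, *light* if $\theta_i\le\theta_0$. The other edges are *heavy*. They have $P_{ij}>\theta_0$, so each item meets at most $1/\theta_0$ of them.

**Step 2: a statistic that uses the scores.** Fix a smooth probability density $\kappa$ supported in $[-1,1]$. For a light edge $i\to j$, put
$$g_{ij}=\frac{\kappa}{\phi_i\phi_j},\qquad A_i(t)=\int_{-\infty}^t\frac\kappa{\phi_i},\qquad \eta_{ij}=Y_{ij}-\Phi_j(z_i),$$
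$$\psi_{ij}=g_{ij}(z_i)\,\eta_{ij}+A_i(z_i).$$
We use the same definitions of $A_i$ and $\eta_{ij}$ for all items and adjacent pairs. Integration gives
$$\mathbb E[\psi_{ij}\mid z_i]=A_i(z_i),\qquad \mathbb E[\psi_{ij}\mid z_j]=\text{const}-A_j(z_j).$$
Since $\mathbb EA_i'(z_i)=\int\kappa=1$, it follows that $\operatorname{Cov}(\psi_{ij},z)=x_{ij}$.

After centering, the bounded variable $\psi_{ij}-A_i(z_i)+A_j(z_j)$ has conditional mean zero given either $z_i$ or $z_j$. These variables are therefore uncorrelated across edges. If $f^\circ$ is the restriction of $f$ to the light edges, then
$$\sum_{\text{light}}f_{ij}\big(A_i(z_i)-A_j(z_j)\big)=\sum_i(X^Tf^\circ)_i\,A_i(z_i).$$
Hence $\sum_{\text{light}}f_{ij}\psi_{ij}$ has variance at most $C(\|f\|^2+\|X^Tf^\circ\|^2)$.

Now set
$$T_f^0=\sum_{\text{light}}f_{ij}\psi_{ij}+\sum_{\text{heavy}}f_{ij}\tau_{ij}.$$
The degree bound on heavy edges shows that both the variance of the second sum and $\|X^T(f-f^\circ)\|^2$ are at most $C\|f\|^2/\theta_0$. Thus
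$$\operatorname{Cov}(T^0_f,z)=X^Tf,\qquad\operatorname{Var}T^0_f\le C\big(\|f\|^2/\theta_0+\|X^Tf\|^2\big). \tag{14}$$

**Step 3: removing the scores.** The constants in this step and the next do not depend on $\theta_0$. For a light item $i$, define
$$U_i=\sum_{j\sim i}P_{ij}Y_{ij},\qquad F_i=\sum_{j\sim i}P_{ij}\Phi_j,\qquad \bar U_i=F_i(z_i),$$
$$\delta_i=U_i-\bar U_i=\sum_{j\sim i}P_{ij}\eta_{ij}.$$
For $i\to j$, put
$$\alpha_{ij}=g_{ij}\circ F_i^{-1},\qquad \beta_{ij}=(A_i-g_{ij}\Phi_j)\circ F_i^{-1}.$$
Both functions are constant on each side of $F_i([-1,1])$, and we extend them by those constants to $\mathbb R$. Since $\sum_jP_{ij}\ge1/2$, we have $F_i'\ge c$ on $[-1,1]$. Their first two derivatives are therefore bounded by $C$. Define
$$Q_i(\xi)=\sum_{j:\,i\to j}f_{ij}\big(\alpha_{ij}(\xi)Y_{ij}+\beta_{ij}(\xi)\big),\qquad \mathcal R_i=Q_i(U_i)-Q_i(\bar U_i).$$
Here $Q_i(\bar U_i)=\sum_{j:\,i\to j}f_{ij}\psi_{ij}$, while $Q_i(U_i)$ is a function of $y$. Consequently
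$$T_f=T_f^0+\sum_{i\text{ light}}\mathcal R_i$$
is a function of $y$. It is linear in $f$.

Since $A_i'=g_{ij}\phi_j$, we have $(A_i-g_{ij}\Phi_j)'=-g_{ij}'\Phi_j$. Hence
$$Q_i'(\bar U_i)=\sum_{j:\,i\to j}f_{ij}\,\alpha_{ij}'(\bar U_i)\,\eta_{ij}.$$
Given $z_i$, the variables $\eta_{ij}$ are independent, centered and bounded by $1$. Expanding fourth moments, and using (13) for the last bound, gives
$$\|Q_i'(\bar U_i)\|_{L^4}\le Cs_i,\qquad\|\delta_i\|_{L^4}\le C\sqrt{\theta_i},\qquad\sup|Q_i''|\le Cs_i/\sqrt{\theta_i}. \tag{15}$$
By Taylor's theorem,
$$\|\mathcal R_i\|_{L^2}\le C\sqrt{\theta_i}\,s_i. \tag{16}$$

**Step 4: summing the remainders.** Resample $z_l$, and mark the new quantities with a star. If $l$ is light, (16) gives $\|\mathcal R_l^*-\mathcal R_l\|_{L^2}\le Cs_l$. The only other remainders that change belong to light neighbors $i$ of $l$. For these,
$$\mathcal R_i^*-\mathcal R_i=\big[Q_i(U_i^*)-Q_i(U_i)\big]+\mathbf 1\{i\to l\}\,f_{il}\,(Y_{il}^*-Y_{il})\big[\alpha_{il}(U_i^*)-\alpha_{il}(\bar U_i)\big].$$
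We have $|U_i^*-U_i|\le P_{il}$. Between these two points,
$$|Q_i'|\le|Q_i'(\bar U_i)|+(|\delta_i|+|\delta_i^*|)\sup|Q_i''|.$$
Using (15), and the equality $\theta_i=P_{il}$ when $i\to l$, we obtain
$$\|\mathcal R_i^*-\mathcal R_i\|_{L^2}\le C\Big(P_{il}\,s_i+\mathbf 1\{i\to l\}\sqrt{P_{il}}\,|f_{il}|\Big).$$
Since $\sum_iP_{il}\le1$, the triangle and Cauchy–Schwarz inequalities bound the mean squared change in $\sum_i\mathcal R_i$ by
$$C\Big(s_l^2+\sum_{i\sim l}P_{il}s_i^2+\sum_{i:\,i\to l}f_{il}^2\Big).$$
Summing over $l$ and applying the Efron–Stein inequality gives
$$\operatorname{Var}\sum_i\mathcal R_i\le C\|f\|^2. \tag{17}$$

**Step 5: correcting the covariance.** The vector $\operatorname{Cov}(\mathcal R_i,z)$ is supported on $i$ and its neighbors. It sums to zero, by (3) for $Q_i(U_i)$ and by Step 2 for $Q_i(\bar U_i)$. It therefore equals $X^Tb^i$, where $b^i$ is supported on the edges at $i$ and has entries $\pm\operatorname{Cov}(\mathcal R_i,z_j)$. By (2) and (16), $\|b^i\|^2\le C\theta_0s_i^2$.

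Each edge has two endpoints, so the linear map $\mathcal Kf=\sum_ib^i$ satisfies $\|\mathcal Kf\|^2\le C\theta_0\|f\|^2$. Choose $\theta_0$ so that $\|\mathcal K\|_{\rm op}\le1/2$. Then
$$\operatorname{Cov}(T_f,z)=X^T(I+\mathcal K)f,\qquad\|X^T\mathcal Kf\|\le C\|f\|,$$
where the second bound follows from (2) and (17).

Given the target $f$, put $\tilde f=(I+\mathcal K)^{-1}f$. Then $\|\tilde f\|\le2\|f\|$ and $\|X^T\tilde f\|\le\|X^Tf\|+C\|f\|$. The statistic $T=T_{\tilde f}$ has covariance $X^Tf$ with $z$, and (14) and (17) give the required bound on its variance. ∎
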